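# Reverse Sequential Proportional Approval Voting: Near-Unanimous Exclusion and Tight Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papasotiropoulos recently showed that Reverse Sequential PAV has proportionality degree zero and does not approximate the optimal PAV score within any constant factor. We strengthen both results and prove matching guarantees. For every committee size $k$ and every $\varepsilon>0$, given enough candidates, a $1-\varepsilon$ share of the voters can agree on any prescribed number of candidates and still approve no winner.

For $m$ candidates and $r=m-k\to\infty$, we determine the rule's best approximation of Extended Justified Representation (EJR) within a factor $10+o(1)$. We do the same for the largest share of voters who can have a common candidate and no winner. The bounds are asymptotically exact when $r\le k$, where the EJR factor is $\ln^2r/r$, and when $\ln(m/k)/\ln\ln(3k)\to\infty$, where the share is $(\ln(m/k)/\ln(mk))^2$. We also show that, as $\ell\to\infty$, the proportionality degree at level $\ell$ first vanishes at $(1+o(1))\ell\ln^2\ell$ deletions. Finally, we find the worst-case PAV-score ratio, including its leading constant, as $m/k\to\infty$.

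## 1 Introduction

In 1895, Thiele proposed evaluating a committee by giving it $1+\frac12+\dots+\frac1t$ points for each voter who approves $t$ of its members [13]. Maximizing this score defines *Proportional Approval Voting* (PAV), which satisfies Extended Justified Representation (EJR) [2]. Thiele also described two greedy procedures. *Sequential PAV* (SeqPAV) keeps adding the most valuable candidate. *Reverse Sequential PAV* (RevSeqPAV) begins with all $m$ candidates and keeps discarding the least valuable one until $k$ remain. Thiele favored the latter [7], and today it orders proposals on the LiquidFeedback platform [3].

Its fairness has been difficult to quantify. Aziz [1] showed that it fails Justified Representation. Skowron et al. [12] considered it as a ranking rule. They asked how long a prefix of the ranking must be to represent a group of a given relative size, and obtained finite bounds for SeqPAV and Phragmén's rule. Janson [8] studied the share of the votes that secures representation under many methods, including this one (Section 7.5 of that paper). Lackner and Skowron [9] asked for its proportionality degree and for its approximation ratio with respect to the PAV score.

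The closest work is that of Papasotiropoulos [10], who proved that both of these quantities are zero. For the first, he constructs an $\ell$-cohesive group with no approved winner. This group forms a $1/(16\ell+4)$ share of the electorate, and the number of deletions $r=m-k$ is $16\ell^2+\ell$ [10, Theorem 5]. For the second, he gives elections with $k=1$ and ratio about $2/\sqrt m$ [10, Theorem 7]. His guarantees in terms of $k$ and $m$ include $\alpha$-EJR for $\alpha<\frac1k+\frac1r$ and a PAV-score ratio of $\frac{k}{m-1}$ [10, Theorems 3 and 8]. These results leave polynomial gaps, and they do not say whether large groups are protected.

### 1.1 Contributions

Our first result is that no share of the electorate below $1$ is protected. For all $k$, $\ell$ and $\varepsilon>0$, and all sufficiently large $m$, a $1-\varepsilon$ share of the voters can have $\ell$ common candidates and no winner (Theorem 3). In particular, the rule has no group representation guarantee in the sense of [12]. Even Approval Voting has such a guarantee for majorities [12, Theorem 2].

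We then determine how the failure depends on the number of candidates (Theorem 8). As $r\to\infty$, we find the largest excluded share and the best EJR factor within a factor $10+o(1)$, uniformly in $k$. The bounds match in two ranges.

- For $r\le k$, the EJR factor is $(1+o(1))\ln^2r/r$. The previous guarantee in this range was at most $2/r$.
- When $\ln(m/k)/\ln\ln(3k)\to\infty$, the largest excluded share is $(1+o(1))(\ln(m/k)/\ln(mk))^2$. For example, it tends to $1/4$ when $m=k^3$.

We also quantify the loss of proportionality degree (Theorem 9). As $r/\ell\to\infty$, the degree at level $\ell$ is $\ell e^{-(1+o(1))\sqrt{r/\ell}}$, up to an additive error of one. For large $\ell$, it first reaches zero at $r=(1+o(1))\ell\ln^2\ell$.

For the PAV score, we show that as $m/k\to\infty$ the worst-case ratio is asymptotic to $\frac{4k}{m}\ln\frac mk$ if $m\le k^2$, and to $\frac{k\ln^2m}{mH(k)}$ otherwise, where $H(k)$ is the $k$-th harmonic number (Theorem 10). For $k=1$ the ratio is thus $(1+o(1))\ln^2m/m$.

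Our constructions build on an idea from [10]: decoy candidates, kept alive by outside voters, make a group's common candidates look redundant. We let many voters share the decoys and grade the decoys' support. All our guarantees follow from one inequality (Lemma 5), which controls the *squares* of the voters' utility losses. Its proof uses the standard device of a randomly shifted partition. Reverse greedy algorithms have also been analyzed for $k$-median [4] and $k$-center [6], but we do not use those results.

## 2 Preliminaries

An *election* consists of a set $N$ of $n$ voters, a set $C$ of $m$ candidates, ballots $A_i\subseteq C$ that are not all empty, and a committee size $1\le k<m$. We write
$$r=m-k,\qquad R=\ln(m/k),\qquad [s]=\{1,\dots,s\}.$$
The *satisfaction* of voter $i$ with $S\subseteq C$ is $\operatorname{sat}_i(S)=|A_i\cap S|$, and $\operatorname{avg}_V(S)$ is its average over a group $V$. Let $H(t)=\sum_{j=1}^t1/j$ and $\operatorname{PAV}(S)=\sum_iH(\operatorname{sat}_i(S))$. The largest score of a set of size $k$ is $\operatorname{OPT}_k$. The *marginal loss* of $c\in S$ is
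$$\Delta_S(c)=\operatorname{PAV}(S)-\operatorname{PAV}(S\setminus\{c\})=\sum_{i:\,c\in A_i}\frac1{\operatorname{sat}_i(S)}.$$

**Definition 1.** RevSeqPAV starts from $C_m=C$. For $s=m,\dots,k+1$, it obtains $C_{s-1}$ by deleting from $C_s$ a candidate $c_s$ of least marginal loss. Its outcome is $W=C_k$.

All our results hold however ties are broken. Put $\tau_s=\Delta_{C_s}(c_s)$ and $\sigma=\tau_{k+1}$. We use two standard facts (see [2, 10]). Deleting candidates cannot decrease the marginal loss of a remaining candidate, and $\sum_{c\in S}\Delta_S(c)$ equals the number of voters who approve some member of $S$. Hence
$$\tau_m\le\dots\le\tau_{k+1}=\sigma,\qquad \tau_s\le\frac ns,\qquad k\sigma\le\sum_{c\in W}\Delta_W(c)\le\min\{n,\operatorname{PAV}(W)\}.\tag{1}$$

**Definition 2** ([2, 5, 11]). A group is *$\ell$-cohesive* if it has at least $\ell n/k$ members and at least $\ell$ commonly approved candidates. For $\alpha\in(0,1]$, a committee satisfies *$\alpha$-EJR* if, for each $\ell\ge1$, every group with at least $\ell n/(\alpha k)$ members and $\ell$ commonly approved candidates has a member with satisfaction at least $\ell$.

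**Definition 3.** We consider four worst-case quantities of RevSeqPAV. The first three range over all elections with the given $k$ and $m$.

- $\alpha(k,m)$ is the supremum of those $\alpha$ for which $W$ always satisfies $\alpha$-EJR.
- $\pi(k,m)$ is the supremum of $|V|/n$ over groups $V$ that have a commonly approved candidate and whose members approve no winner.
- $\rho(k,m)$ is the infimum of $\operatorname{PAV}(W)/\operatorname{OPT}_k$.
- $d(\ell,r)$ is the infimum of $\operatorname{avg}_V(W)$ over $\ell$-cohesive groups in elections with $r$ deletions and any $k$. This is the *proportionality degree* [11] restricted to such elections.

Taking $\ell=1$ in Definition 2 gives $\pi(k,m)\le1/(k\,\alpha(k,m))$.

Our constructions assign real weights to ballots, and every deletion that we prescribe is a strict minimum. We can therefore replace the positive weights by nearby rationals and clear denominators. This gives an ordinary election with the same deletions, and changes shares and score ratios arbitrarily little.

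A *random population* of weight $w$ with probabilities $p:C\to[0,1]$ gives ballot $A$ the weight $w\prod_{c\in A}p(c)\prod_{c\notin A}(1-p(c))$.

**Lemma 1.** *Let $x,y\in S$ be distinct and let $z=\sum_{c\in S\setminus\{x,y\}}p(c)$. The contribution of a random population to $\Delta_S(x)-\Delta_S(y)$ is $w(p(x)-p(y))F$, where*
$$\frac1{1+z}\le F\le\min\Big\{1,\frac1z\Big\}.$$

*Proof.* Let $X$ count the approvals of a random ballot in $S\setminus\{x,y\}$. A ballot containing both or neither of $x,y$ contributes zero. By independence, the identity holds with $F=\mathbb E[1/(1+X)]\le1$. The lower bound is Jensen's inequality. Finally, $F=\int_0^1\mathbb E[v^X]\,dv\le\int_0^1e^{-z(1-v)}dv\le1/z$. ∎

## 3 Proportionality Bounds for RevSeqPAV

We start with a construction that has two populations. The first favors candidates with large indices, and the second favors those with small indices. If the bias of the first is slight, even a very small second population dictates the order of deletions.

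**Lemma 2.** *Let $0<\varepsilon<1$, $\ell\in[m]$ and $\gamma=\ln(k/\varepsilon)/R$, and suppose that $\varepsilon k\ge2(\gamma+1)$. There is a weighted election in which a share of at least*
$$\frac{1-\varepsilon}{(2\gamma+1)^2}\left(\Big(1-\frac{\ell-1}m\Big)^{\gamma\ell}-\varepsilon\right)$$
*of the voters have $\ell$ common candidates and approve no winner.*

*Proof.* Let $C=[m]$ and take the following random populations.

| Population | Weight | Probability of approving $x$ |
|---|---|---|
| $V_0$ | $1$ | $p(x)=(x/m)^\gamma$ |
| $U$ | $w=4\gamma(\gamma+1)/(1-\varepsilon)$ | $x^{-1/2}$ |

We claim that $\Delta_{[s]}(x)>\Delta_{[s]}(s)$ whenever $s>k$ and $x<s$.

Since $\sum_{y\le s}y^{-1/2}\le2\sqrt s-1$, Lemma 1 shows that the contribution of $U$ to $\Delta_{[s]}(x)-\Delta_{[s]}(s)$ is at least
$$w\,\frac{x^{-1/2}-s^{-1/2}}{2\sqrt s}=w\,\frac{\sqrt{s/x}-1}{2s}>\frac{w\ln(s/x)}{4s}.$$
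For $V_0$, the sum $z$ in Lemma 1 satisfies
$$z\ge\frac{s\,p(s)}{\gamma+1}-2p(s)\ge(1-\varepsilon)\frac{s\,p(s)}{\gamma+1}.$$
Also, $p(s)-p(x)\le p(s)\gamma\ln(s/x)$. So the contribution of $V_0$ to $\Delta_{[s]}(s)-\Delta_{[s]}(x)$ is at most
$$\frac{\gamma(\gamma+1)\ln(s/x)}{(1-\varepsilon)s}=\frac{w\ln(s/x)}{4s}.$$
This proves the claim, and therefore $W=[k]$.

A member of $V_0$ approves some winner with probability at most $kp(k)=\varepsilon$. She approves all of the last $\ell$ candidates with probability at least $(1-\frac{\ell-1}m)^{\gamma\ell}$. The lemma follows because the total weight is $1+w\le(2\gamma+1)^2/(1-\varepsilon)$. ∎

**Theorem 3.** *Let $k,\ell\ge1$ and $\varepsilon>0$. For all sufficiently large $m$, there is an election with $m$ candidates and committee size $k$ in which at least $(1-\varepsilon)n$ voters commonly approve $\ell$ candidates, while none of them approves a member of the RevSeqPAV committee.*

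*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)^2>1-\varepsilon$, and let $k'=\max\{k,\lceil4/\eta\rceil\}$. Apply Lemma 2 with $k'$ and $\eta$. As $m\to\infty$ we have $\gamma\to0$, so its hypothesis eventually holds and its bound tends to $(1-\eta)^2$. Continuing the deletions from size $k'$ to size $k$ creates no new winner. ∎

RevSeqPAV induces a ranking whose prefixes are its committees. A ranking rule has *$\kappa$-group representation* [12] if every group of $\lceil\mu n\rceil$ voters with $\ell$ common candidates has average satisfaction at least $\ell$ from the first $\kappa(\mu,\ell)$ positions. Theorem 3 immediately gives the following.

**Corollary 4.** *For every $k$ and every $\alpha\in(1/k,1]$, RevSeqPAV fails $\alpha$-EJR at committee size $k$. For every rational $\mu\in(0,1)$ and every $\ell\ge1$, no finite value of $\kappa(\mu,\ell)$ is valid for its ranking.*

We now turn to guarantees. When a voter quickly loses many approved candidates, the marginal losses of her other candidates rise. The rule can delete these only if $\tau_s$ rises too, and the total rise of $\tau_s$ is at most $\sigma$. To make this precise, define
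$$\Lambda_i=H(\operatorname{sat}_i(C))-H(\operatorname{sat}_i(W)),\qquad B=\sum_{i\in N}\Lambda_i=\sum_{s=k+1}^m\tau_s.$$
By (1), $B\le nR$.

**Lemma 5.** *For every real $Z\ge2$ and all numbers $z_i\in[0,Z]$,*
$$\sum_{i\in N}z_i\,(2\Lambda_i-z_i-12\ln Z)\le\Big(1+\frac2{Z^2}\Big)\min\{r\sigma,\;R(B+n)\}.$$

*Proof.* Set $C_s=C$ and $\tau_s=0$ for $s>m$. For real $x$, write $t_i(x)=\operatorname{sat}_i(C_{\lceil x\rceil})$ if $x\ge k$, and $\tau(x)=\tau_{\lceil x\rceil}$ if $x>k$. For integers $0\le t'\le t$, let
$$D(t,t')=\sum_{j=t'+1}^t\Big(\frac1j-\frac1t\Big),$$
where an empty sum is zero.

**Step 1: one interval.** Let $k\le s'<s$ be integers. Then
$$\sum_{j=s'+1}^s\tau_j=\sum_i\big(H(t_i(s))-H(t_i(s'))\big).$$
Moreover,
$$(s-s')\tau_s\le\sum_{c\in C_s\setminus C_{s'}}\Delta_{C_s}(c)=\sum_{i:\,t_i(s)>0}\frac{t_i(s)-t_i(s')}{t_i(s)}.$$
This inequality follows from the choice of $c_s$ when $s\le m$, and it is trivial when $s>m$. Subtracting gives
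$$\sum_iD(t_i(s),t_i(s'))\le\sum_{j=s'+1}^s(\tau_j-\tau_s).$$
Now let $k\le x'<x$ be real. The function $y\mapsto\tau(y)-\tau(x)$ is nonnegative on $(k,x]$ and zero on $[x,\lceil x\rceil]$. Hence
$$\sum_iD(t_i(x),t_i(x'))\le\int_{x'}^x\big(\tau(y)-\tau(x)\big)\,dy.\tag{2}$$

**Step 2: a partition.** Let $J=\lceil Z^2\rceil$. We find points $k=x_0<x_1<\dots<x_J$, with $x_J\ge m$, such that
$$\sum_i\sum_{j=1}^JD(t_i(x_j),t_i(x_{j-1}))\le\frac{\min\{r\sigma,\;R(B+n)\}}{2(J-1)}.\tag{3}$$
By (2), the left side is at most $I=\int_k^m(\tau(y)-\tau(y^+))\,dy$, where $y^+$ is the first point $x_j\ge y$. Let $\xi$ be uniform on $(0,1]$.

First take $x_j=k+(j-1+\xi)h$ for $j\ge1$, where $h=r/(J-1)$. For each $y\in(k,m]$, the difference $y^+-y$ is distributed as a uniform variable $\eta$ on $[0,h)$. Therefore
$$\mathbb E I=\mathbb E\int_k^m\big(\tau(y)-\tau(y+\eta)\big)\,dy=\mathbb E\int_k^{k+\eta}\tau(y)\,dy\le\frac{\sigma h}2.$$

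Next take $x_j=ke^{(j-1+\xi)h}$ for $j\ge1$, where now $h=R/(J-1)$. Then $\ln(y^+/y)$ is uniform on $[0,h)$. For every $\eta\ge0$,
$$\int_k^m\tau(ye^\eta)\,dy=e^{-\eta}\Big(B-\int_k^{ke^\eta}\tau(y)\,dy\Big)\ge B-\eta(B+k\sigma).$$
Since $k\sigma\le n$, we get $\mathbb EI\le h(B+n)/2$. Some outcome of one of the two random partitions therefore satisfies (3).

**Step 3: one voter.** Let $0\le a<1$ and $t>t'$. The function $f(x)=(1-a)/x-1/t$ is decreasing and vanishes at $(1-a)t$. Thus
$$D(t,t')-a\big(H(t)-H(t')\big)=\sum_{j=t'+1}^tf(j)\ge f(t)+\int_{t'+1}^tf\ge-\frac at+\int_{(1-a)t}^tf.$$
The negative of the last integral equals
$$a+(1-a)\ln(1-a)=\sum_{j\ge2}\frac{a^j}{j(j-1)}\le\frac{a^2+a^3}2.$$
Sum over the intervals with $t_i(x_j)>t_i(x_{j-1})$. There are at most $J$ of them, and their values $t_i(x_j)$ are distinct positive integers. Hence
$$\sum_{j=1}^JD(t_i(x_j),t_i(x_{j-1}))\ge a\big(\Lambda_i-H(J)\big)-\frac{J(a^2+a^3)}2.$$
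Take $a=z_i/J\le1/2$. Since $z_i^2\le J$ and $2H(J)+1\le4\ln Z+5\le12\ln Z$, the right side is at least $z_i(2\Lambda_i-z_i-12\ln Z)/(2J)$. To finish, sum over the voters, apply (3), and use $J/(J-1)\le1+2/Z^2$. ∎

Next we apply this inequality to a poorly represented group. The error terms below are uniform over all elections and groups.

**Lemma 6.** *Let $V$ be a group of $\mu n$ voters with a commonly approved candidate outside $W$. Let $K\ge2$ satisfy $e^K\le\mu k/(\operatorname{avg}_V(W)+1)$. Then:*

*(a) $\mu K^2\le(1+o(1))\min\{r/k,\;R(R+1)\}$ as $K\to\infty$;*

*(b) $\mu\le(1+o(1))\big(\frac R{R+2K}\big)^2$ as $R/\ln K\to\infty$.*

*Proof.* Let $c_s$ be the common candidate, and put $R'=\ln(s/k)\le R$. The deletions from $C_s$ onward form a run of the rule on the election restricted to $C_s$. We apply Lemma 5 to that election, and $\Lambda_i$ and $B$ refer to it throughout this proof.

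By (1), $\sum_{i\in V}1/\operatorname{sat}_i(C_s)\le n/s$. By the AM–GM inequality, the average of $\ln\operatorname{sat}_i(C_s)$ over $V$ is at least $\ln(\mu s)$. Using $H(t)\ge\ln t$, $H(t)\le1+\ln(t+1)$ and concavity of the logarithm, we obtain
$$\frac1{|V|}\sum_{i\in V}\Lambda_i\ge\ln(\mu s)-1-\ln(\operatorname{avg}_V(W)+1)\ge K+R'-1.\tag{4}$$

For (a), take $Z=K$, with $z_i=K$ on $V$ and $z_i=0$ elsewhere. Since $\sigma\le n/k$ and $B\le nR$, Lemma 5 gives
$$\mu K(K-2-12\ln K)\le(1+2/K^2)\min\{r/k,\;R(R+1)\}.$$

For (b), note that $R\to\infty$, and fix $\eta\in(0,1)$. If $K\le\eta R$, then $\mu\le1\le(1+2\eta)^2\big(\frac R{R+2K}\big)^2$. As $\eta$ is arbitrary, it suffices to prove (b) when $K>\eta R$, allowing implied constants to depend on $\eta$.

Take $Z=K+R$, so that $\ln Z=O(\ln K)$. Set $z_i=K+R'$ on $V$ and $z_i=R'/2$ elsewhere. Since $B\le nR'$, the right side of Lemma 5 is at most $R'B+(R+2)n$. Subtract $R'B=R'\sum_i\Lambda_i$ from both sides, and set aside the terms $12z_i\ln Z$. Each voter outside $V$ then contributes exactly $-R'^2/4$. By (4), the average contribution of a voter in $V$ is at least
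$$(2K+R')(K+R'-1)-(K+R')^2=K(K+R')-(2K+R').$$
As $\sum_iz_i\le n(R+\mu K)$, it follows that
$$\mu K(K+R')\le(1-\mu)R'^2/4+O\big((R+\mu K)\ln K\big).$$
Multiply by $(K+R)/(K+R')\le1+1/\eta$. Since $x^2/(K+x)$ increases with $x\ge0$, we get the same inequality with $R$ in place of $R'$. Rearranging,
$$\mu(R+2K)^2\le R^2+O(R\ln K)+O(\mu K\ln K).$$
The first error is $o(R^2)$ by assumption. The second is $o(\mu K^2)$ because $K>\eta R\to\infty$. This proves (b). ∎

Lemma 2 will match part (b). To match the term $r/k$ in part (a), we use a population whose approval probabilities decay exponentially.

**Lemma 7.** *Let $1\le\ell\le r$ and $0\le g\le k$ be integers. Let $0<p_0\le1$ and $0<\lambda\le\delta<1/4$ satisfy*
$$p_0e^{-\lambda(r-\ell)}\le\lambda(g+\delta),\tag{5}$$
*and put $u=(\lambda^2r+\lambda)/(1-4\delta)$. There is a weighted election on $[m]$, with outcome $W=[k]$ and no ties, that contains a random population $V$ of weight $1$. Each member of $V$ approves exactly $g$ winners, and $V$ approves each of the last $\ell$ candidates with probability $p_0$. The other voters can be chosen to satisfy either of the following:*

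*(i) their ballots are singletons, with weight $u$ on each winner;*

*(ii) provided that $r\le k$, their total weight is $ku$.*

*Proof.* Define the probabilities of $V$ by
$$p(x)=\begin{cases}1&x\le g,\\0&g<x\le k,\\p_0(1-\lambda)^{\max\{0,\,m-\ell+1-x\}}&x>k.\end{cases}$$
Fix $s>k$ and $x<s$. Put $P=p(s)/\lambda$ and $\theta=\lambda^2/(1-4\delta)$, so that $u=\theta r+\theta/\lambda$.

Summing $p(y)-p(y-1)\le\lambda p(y)$ over $k+2\le y\le s$ and using (5) gives
$$\sum_{k<y\le s}p(y)\ge\frac{p(s)-p(k+1)}\lambda\ge P-g-\delta.$$
Suppose that $x>g$, and apply Lemma 1 to $x$ and $s$ in $[s]$. Then $z\ge P-\delta-2p(s)\ge(1-2\delta)P-\delta$. If $P>1$, this gives $F\le1/((1-3\delta)P)$. If $P\le1$, the same bound follows from $F\le1$. For $x>k$ we also have $p(s)-p(x)\le\lambda(s-x)p(s)$. Consequently, the contribution of $V$ to $\Delta_{[s]}(s)-\Delta_{[s]}(x)$ is strictly less than
$$\theta(s-x)\ \text{ if }x>k,\qquad\theta/\lambda\ \text{ if }x\le k.\tag{6}$$
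This includes $x\le g$, where the contribution is nonpositive.

By (6), it suffices that in each set $[s]$ the other voters contribute exactly $\theta(m-y)$ to the marginal loss of every remaining $y>k$, and at least $\theta(m-s)+\theta/\lambda$ to that of every $x\le k$.

For (i), give $\{y\}$ weight $\theta(m-y)$ for $y>k$, and give $\{x\}$ weight $u$ for $x\le k$. Both requirements hold.

For (ii), give $\{x,y\}$ weight $2\theta(m-y)/k$ for all $x\le k<y$. The pairs containing a given $x\le k$ have total weight $\theta r(r-1)/k\le u$. Add the singleton $\{x\}$ with enough weight to bring this total to $u$. The overall weight is then $ku$. In $[s]$, each remaining $y>k$ receives $\theta(m-y)$. Since $m-y\le r\le k$, each $x\le k$ receives
$$u-\sum_{k<y\le s}\frac{\theta(m-y)}k\ge u-\theta(s-k)=\theta(m-s)+\frac\theta\lambda.\qquad∎$$

We can now determine the excluded share and the EJR factor together. For $r\ge2$, let
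$$\Phi(k,m)=\begin{cases}\dfrac r{k\ln^2r}&\text{if }r\le k,\\[2ex]\left(\dfrac{\ln(m/k)}{\ln(mk)}\right)^2&\text{if }r>k.\end{cases}$$

**Theorem 8.** *As $r\to\infty$, uniformly in $k$,*
$$(1-o(1))\,\Phi(k,m)\le\pi(k,m)\le\frac1{k\,\alpha(k,m)}\le(10+o(1))\,\Phi(k,m).$$
*The constant $10$ can be replaced by $1$ if $r\le k$, and also if $\ln(m/k)/\ln\ln(3k)\to\infty$.*

*Proof.* The middle inequality was noted in Section 2. For the others, consider any sequence of pairs $(k,m)$ with $r\to\infty$. We may pass to subsequences.

If $k$ is constant, then $\Phi\to1$, and $\pi(k,m)\to1$ by Theorem 3. Also $\alpha(k,m)\ge1/k$, because $\alpha$-EJR is vacuous for $\alpha<1/k$. So we may assume that $k\to\infty$ and that one of the following holds throughout.

- **Case 1:** $r\le k$.
- **Case 2:** $r>k$ and $R/\ln\ln k\to\infty$.
- **Case 3:** $r>k$ and $R=O(\ln\ln k)$.

In Cases 2 and 3 we have $R\ge\ln2$ and $\Phi=(R/(R+2\ln k))^2$.

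We first prove the lower bound. In Case 1, apply Lemma 7(ii) with
$$\ell=1,\quad g=0,\quad p_0=1,\quad\lambda=\frac{\ln r}{r-1},\quad\delta=\frac1{\ln r}.$$
For large $r$ we have $\lambda\le\delta<1/4$, and (5) reads $1/r\le1/(r-1)$. Here $u=(1+o(1))\ln^2r/r$, so $ku\to\infty$. The share of $V$ is $1/(1+ku)=(1-o(1))\Phi$.

In Cases 2 and 3, apply Lemma 2 with $\ell=1$ and $\varepsilon=1/\ln k$. Then $\gamma=(1+o(1))\ln k/R=O(\ln k)$, so its hypothesis holds for large $k$. The share is at least $(1-\varepsilon)^2/(2\gamma+1)^2=(1-o(1))\Phi$.

For the upper bound, fix any $\beta>1$ in Cases 1 and 2, and let $\beta=10$ in Case 3. Put $\alpha=1/(\beta k\Phi)$ and $K=\ln(1/\alpha)$. In all three cases,
$$K=(1+o(1))\ln\min\{r,k\}\to\infty.$$
Suppose that a group $V$ of $\mu n$ voters witnesses a violation of $\alpha$-EJR at level $\ell$. One of its common candidates lies outside $W$. Moreover, $\operatorname{avg}_V(W)+1\le\ell$ and $\mu k\ge\ell/\alpha$. So Lemma 6 applies with this $K$, and $\mu\ge\beta\Phi$.

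In Case 1, part (a) of that lemma gives $\mu\le(1+o(1))\Phi$. In Case 2, part (b) gives the same bound. In Case 3 we have $\Phi=(1+o(1))R^2/(4\ln^2k)$, so part (a) gives $\mu\le(4+4/\ln2+o(1))\Phi$, and $4+4/\ln2<10$. Each bound eventually contradicts $\mu\ge\beta\Phi$. ∎

The constant $1$ cannot hold for all $k$ and $m$. Adding an unapproved candidate shows that $\pi(k,2k+1)\ge\pi(k,2k)\sim1/\ln^2k$, whereas $\Phi(k,2k+1)\sim(\ln2)^2/(4\ln^2k)$.

The same lemmas show how the proportionality degree falls to zero as deletions accumulate.

**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is a constant $T_\varepsilon$ such that, for all $\ell\ge1$ and $r\ge T_\varepsilon\ell$,*
$$\ell e^{-(1+\varepsilon)\sqrt{r/\ell}}-1\le d(\ell,r)\le\Big\lfloor\ell e^{-(1-\varepsilon)\sqrt{r/\ell}}\Big\rfloor.$$
*As $\ell\to\infty$, the least $r$ with $d(\ell,r)=0$ is $(1+o(1))\ell\ln^2\ell$.*

*Proof.* Write $y=\sqrt{r/\ell}$ and take $y$ large in terms of $\varepsilon$.

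Suppose that an election with at most $r$ deletions has an $\ell$-cohesive group $V$ with $\operatorname{avg}_V(W)+1<\ell e^{-(1+\varepsilon)y}$. Then some common candidate is not elected, and Lemma 6(a) applies with $K=(1+\varepsilon)y$. It gives $(1+\varepsilon)^2r=\ell K^2\le(1+o(1))r$, a contradiction for large $y$.

For the upper bound, use Lemma 7(ii) with
$$p_0=1,\quad g=\lfloor\ell e^{-(1-\varepsilon)y}\rfloor,\quad\lambda=\frac{1-\varepsilon/2}{y\ell},\quad\delta=\frac1y.$$
Condition (5) holds for large $y$, since
$$\lambda(g+\delta)\ge\frac{\lambda(g+1)}y\ge\frac{e^{-(1-\varepsilon)y}}{2y^2}\ge e^{-(1-\varepsilon/2)(y-1/y)}=e^{-\lambda(r-\ell)}.$$
Also $\ell u\le((1-\varepsilon/2)^2+1/y)/(1-4/y)<1$ for large $y$. The total weight is $n=1+ku$, so for sufficiently large $k\ge r$ we have $\ell n/k=\ell/k+\ell u<1$. Thus $V$ is $\ell$-cohesive, and each of its members has satisfaction $g$.

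For the last claim, let $\ell$ be large. The upper bound is zero when $r>\ell\ln^2\ell/(1-\varepsilon)^2$. The lower bound is positive at $r=\lfloor\ell\ln^2\ell/(1+2\varepsilon)^2\rfloor$, and its proof covers all smaller numbers of deletions. Let $\varepsilon\to0$. ∎

## 4 Approximation Bounds for RevSeqPAV

Lemmas 5 and 7 also determine how much of the optimal PAV score the rule retains. The answer changes form at $m=k^2$. Define
$$\Psi(k,m)=\begin{cases}4\ln(m/k)&\text{if }m\le k^2,\\ \ln^2m/H(k)&\text{if }m>k^2.\end{cases}$$

**Theorem 10.** *As $m/k\to\infty$, uniformly in $k$,*
$$\rho(k,m)=(1+o(1))\,\frac km\,\Psi(k,m).$$

*Proof.* Put $T=m/k$. For large $T$ we have $\Psi\le4\ln^2T$, because $m>k^2$ implies $m<T^2$.

**Upper bound.** Let $p_0=\min\{1,T/k\}$ and $L=\ln(p_0r)$, so that $\ln(T-1)\le L\le\ln r$. Apply Lemma 7(i) with
$$\ell=k,\quad g=0,\quad\lambda=\frac L{r-k},\quad\delta=\frac1L.$$
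For large $T$ we have $L^2\le r/2\le r-k$, so $\lambda\le\delta<1/4$. Condition (5) reads $1/r\le1/(r-k)$. The outcome has score
$$\operatorname{PAV}(W)=ku=(1+o(1))L^2/T.$$
The last $k$ candidates have score at least $\mathbb EH(X)$, where $X$ is binomial with parameters $k$ and $p_0$.

If $m>k^2$, then $p_0=1$, $\mathbb EH(X)=H(k)$ and $L\sim\ln m$. If $m\le k^2$, then $L\sim2\ln T$, and $X$ has mean $T$ and variance at most $T$. Chebyshev's inequality then gives $\mathbb EH(X)\ge(1-o(1))\ln T$. In both cases, $\rho(k,m)\le(1+o(1))\Psi/T$.

**Lower bound.** Consider any election, let $W^\star$ be an optimal committee, and put $S=\operatorname{PAV}(W)$. By (1), $r\sigma\le TS$. Define
$$G_i=H(\operatorname{sat}_i(W^\star))-H(\operatorname{sat}_i(W))\le\min\{\Lambda_i,H(k)\},$$
so that $\operatorname{OPT}_k=S+\sum_iG_i$. Let $Q=T/\ln^6T$. Among the voters with $G_i>0$, let $N_1$ contain those with $|A_i|\le Q\operatorname{sat}_i(W^\star)$, and let $N_2$ contain the rest. All these voters have $\operatorname{sat}_i(W^\star)\ge1$.

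We first show that $N_1$ is negligible. We have $\Delta_C(c)\le\sigma$ for $c\notin W$, and $\Delta_C(c)\le\Delta_W(c)$ for $c\in W$. By (1),
$$\frac{|N_1|}Q\le\sum_{i:\,A_i\ne\emptyset}\frac{\operatorname{sat}_i(W^\star)}{|A_i|}=\sum_{c\in W^\star}\Delta_C(c)\le2S.$$
Apply Lemma 5 with $Z=\ln^3T$, taking $z_i=Z$ on $N_1$ and zero elsewhere. This yields
$$\sum_{i\in N_1}G_i\le\sum_{i\in N_1}\Lambda_i\le QS(Z+12\ln Z)+\frac{TS}Z=O\Big(\frac{TS}{\ln^3T}\Big)=o\Big(\frac{TS}\Psi\Big).\tag{7}$$

For $i\in N_2$,
$$\Lambda_i-G_i=H(|A_i|)-H(\operatorname{sat}_i(W^\star))\ge\ln\frac{|A_i|+1}{\operatorname{sat}_i(W^\star)+1}\ge\ln Q-1.$$
Now set $Z=2\ln T$ and $y=\ln Q-1-6\ln Z$. Then $y\sim\ln T$, and $0<y\le\ln T$ for large $T$. Apply Lemma 5 with $z_i=y+\min\{G_i,y\}$ on $N_2$ and zero elsewhere. The term of a voter $i\in N_2$ is at least $z_i(2G_i+2y-z_i)=G_i\varphi(G_i)$, where
$$\varphi(G)=\begin{cases}(G+y)^2/G&0<G\le y,\\4y&G\ge y.\end{cases}$$
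The function $\varphi$ is nonincreasing and $G_i\le H(k)$. Therefore
$$\varphi(H(k))\sum_{i\in N_2}G_i\le(1+o(1))\,TS.\tag{8}$$
If $m\le k^2$, then $\varphi(H(k))\ge4y=(1-o(1))\Psi$. If $m>k^2$, then $\ln k<\ln T$, and so
$$\varphi(H(k))\ge\frac{(y+\min\{H(k),y\})^2}{H(k)}\ge(1-o(1))\frac{(\ln T+\ln k)^2}{H(k)}=(1-o(1))\Psi.$$
Finally, $S=o(TS/\Psi)$. Together with (7) and (8), this gives $\operatorname{OPT}_k\le(1+o(1))TS/\Psi$. ∎

## 5 Conclusions

With enough candidates, RevSeqPAV can leave a nearly unanimous electorate without any representative. Limiting the number of candidates restores guarantees, and one inequality on the voters' utility losses accounts for the approximate EJR factor, the proportionality degree and the PAV-score ratio.

Some questions remain. Theorem 8 leaves the leading constant open when $2<m/k\le(\ln k)^{O(1)}$. Theorems 9 and 10 do not give sharp values when $r/\ell$ and $m/k$, respectively, stay bounded. Our constructions also use exponentially many distinct ballots, and we have not tried to minimize the number of voters. It would be useful to know how small an electorate can exhibit the exclusion of Theorem 3.
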